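\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\title{A Short Proof of the Refined Parameter Condition for IGAHD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adly recently proved that the inertial gradient algorithm with Hessian-driven
damping (IGAHD) has an eventually nonincreasing energy, an $O(k^{-2})$
objective rate and weighted square-summable gradients when
$$
0<\beta L\sqrt s<1+\sqrt{1+sL(1-sL)}.
$$
Here $\beta$ is the damping parameter, $L$ is a Lipschitz constant of the
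gradient, and $s\in(0,1/L]$ is the step size. We give a simpler proof of the
whole theorem, using only the tangent inequality for convex functions and the
descent lemma. Applying the tangent inequality at a shifted point makes the
mixed product of gradients in the energy increment cancel. The interpolation
inequality and the study of a quadratic form in two gradients are then no
longer needed, and the parameter condition is the positivity of one scalar.
\end{abstract}

\tableofcontents

%=====================================================
\section{Introduction}\label{sec:introduction}
%=====================================================
Along a trajectory $t\mapsto x(t)$, the Hessian-driven damping term
$\beta\nabla^2f(x(t))\dot x(t)$ is the time derivative of
$\beta\nabla f(x(t))$. It can therefore be added to an accelerated gradient
method using first-order information alone. The algorithm IGAHD of Attouch,
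Chbani, Fadili and Riahi~\cite{ACFR2022} is built in this way.

For a convex objective with an $L$-Lipschitz gradient,
\cite[Theorem~6]{ACFR2022} gives an $O(k^{-2})$ rate for the values and
weighted summability of the squared gradients when $\alpha\geq3$, $s\leq1/L$
and $0<\beta<2\sqrt s$. Convergence of the iterates is treated in
\cite{ACFR2023}. Adly \cite[Theorem~2.1]{Adly2026} extended the rate and the
summability to the range
$$
0<\beta L\sqrt s<1+\sqrt{1+sL(1-sL)}.
$$
His proof starts from the smooth convex interpolation inequality and bounds
the dissipation by a quadratic form in the two gradients $\nabla f(x_k)$ and
$\nabla f(y_k)$ evaluated at iteration $k$. This form contains the product
$\inner{\nabla f(x_k)}{\nabla f(y_k)}$, whose sign is unknown. It is controlled
through a determinant condition, a limiting matrix and a lower bound on
eigenvalues.

This note gives a proof in which that product cancels. The classical analysis
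of accelerated methods, as in \cite{BeckTeboulle2009}, compares $f(y_k)$ with
the values of $f$ at a minimizer and at $x_k$. We replace the second point by
$$
x_k+h\nabla f(y_k).
$$
Bounding $f$ at this point by the descent lemma produces the term
$h\inner{\nabla f(x_k)}{\nabla f(y_k)}$, and we choose $h$ so that it offsets
the one coming from the Hessian damping. The remaining dissipation is a scalar
multiple of $\norm{\nabla f(y_k)}^2$.

The theorem is Adly's, and our contribution is this choice of comparison point.
The energy and the recursion for its auxiliary vector come from
\cite{ACFR2022}. Passing from $\nabla f(y_k)$ to $\nabla f(x_{k+1})$ by
Lipschitz continuity is a step taken from \cite[Section~4]{ACFR2023}. A related
reduction to one gradient appears in the analysis of the Ravine method by
Attouch and Fadili \cite[Section~5]{AttouchFadili2022}, who first derive a
quadratic form in two gradients and then minimize it over one of them. None of
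these results is assumed below.

Section~\ref{sec:setting} states the theorem.
Sections~\ref{sec:local} and~\ref{sec:lyapunov} contain its complete proof.
Section~\ref{sec:comparison} compares the argument with that of
\cite{Adly2026}, and Section~\ref{sec:scope} describes its scope.

%=====================================================
\section{Setting and parameter condition}\label{sec:setting}
%=====================================================
Throughout, $f$ is a convex differentiable function on a real Hilbert space
$\Hc$, with an $L$-Lipschitz gradient, $L>0$. We suppose that $f$ has a
minimizer $x^\star$ and write $f^\star:=f(x^\star)$. Given parameters
$\alpha,\beta,s$, put $b:=\beta\sqrt s$. For arbitrary $x_0,x_1\in\Hc$ and
$k\geq1$, the IGAHD iteration is
\begin{equation}\label{eq:igahd}
\left\{
\begin{aligned}
y_k&=x_k+\Bigl(1-\frac\alpha k\Bigr)(x_k-x_{k-1})
-b\bigl(\nabla f(x_k)-\nabla f(x_{k-1})\bigr)-\frac bk\nabla f(x_{k-1}),\\
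x_{k+1}&=y_k-s\nabla f(y_k).
\end{aligned}
\right.
\end{equation}
As in \cite{ACFR2022,Adly2026}, set $\tau_k:=(k-1)/(\alpha-1)$ and
\begin{align}
v_k&:=x_{k-1}-x^\star+\tau_k\bigl(x_k-x_{k-1}+b\nabla f(x_{k-1})\bigr),
\label{eq:v}\\
\E_k&:=\tau_k^2\bigl(f(x_k)-f^\star\bigr)+\frac1{2s}\norm{v_k}^2.
\label{eq:energy}
\end{align}

The result to be proved is \cite[Theorem~2.1]{Adly2026}.

\begin{theorem}\label{thm:main}
Assume that $\alpha\geq3$, $0<s\leq1/L$ and
\begin{equation}\label{eq:condition}
0<\beta L\sqrt s<1+\sqrt{1+sL(1-sL)}.
\end{equation}
Then $(\E_k)$ is eventually nonincreasing and $f(x_k)-f^\star=O(k^{-2})$.
Furthermore, each of the sequences $g_k=\nabla f(x_k)$ and $g_k=\nabla f(y_k)$
satisfies
\begin{equation}\label{eq:gradients}
\sum_{k=1}^{+\infty}k^2\norm{g_k}^2<+\infty,
\qquad
\norm{g_k}=o(k^{-1}),
\qquad
\min_{1\leq i\leq k}\norm{g_i}^2=O(k^{-3}).
\end{equation}
\end{theorem}

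%=====================================================
\section{The local estimate: shifting the comparison point}\label{sec:local}
%=====================================================
We use two inequalities, valid for all $x,u\in\Hc$:
$$
0\leq f(x+u)-f(x)-\inner{\nabla f(x)}{u}\leq\frac L2\norm u^2.
$$
The first is the tangent inequality for a convex function. The second is the
descent lemma, which holds because the middle expression equals
$\int_0^1\inner{\nabla f(x+tu)-\nabla f(x)}{u}\,dt$. In particular, a gradient
step of size $h$ from $x$ lowers $f$ by at least $d(h)\norm{\nabla f(x)}^2$,
where
$$
d(h):=h-\frac L2h^2.
$$
The number $d(h)$ is allowed to be negative.

For $h=0$, the next estimate is the usual inequality for a gradient step.

\begin{proposition}\label{prop:shift}
Let $x,y\in\Hc$, $X:=\nabla f(x)$ and $Y:=\nabla f(y)$. For every $h\in\R$,
\begin{equation}\label{eq:shift}
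f(y-sY)\leq f(x)+\inner{Y}{y-x+hX}-\bigl(d(s)+d(h)\bigr)\norm Y^2.
\end{equation}
\end{proposition}

\begin{proof}
Use in turn the descent lemma at $y$, the tangent inequality at $y$, and the
descent lemma at $x$:
\begin{align*}
f(y-sY)+d(s)\norm Y^2
&\leq f(y)\\
&\leq f(x+hY)+\inner{Y}{y-x-hY}\\
&\leq f(x)+h\inner XY+\frac L2h^2\norm Y^2+\inner{Y}{y-x}-h\norm Y^2.
\qedhere
\end{align*}
\end{proof}

%=====================================================
\section{The Lyapunov increment and proof of the theorem}\label{sec:lyapunov}
%=====================================================
The decrease of the energy is governed by the constant
$$
c:=d(s)+d(b)-\frac s2.
$$

\begin{proposition}\label{prop:increment}
Let $\alpha\geq3$ and $s>0$. Whenever $\tau:=\tau_{k+1}>1$,
\begin{equation}\label{eq:increment}
\E_{k+1}-\E_k
\leq-\tau^2c_k\norm{\nabla f(y_k)}^2,
\qquad\text{where}\quad
c_k:=c-\frac{Lb^2}{2(\tau-1)}.
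\end{equation}
\end{proposition}

\begin{proof}
Write $X:=\nabla f(x_k)$ and $Y:=\nabla f(y_k)$. Since
$\tau(1-\alpha/k)=\tau_k-1$ and $\tau(1-1/k)=\tau_k$, the first line of
\eqref{eq:igahd} reads
$$
\tau(y_k-x_k+bX)=(\tau_k-1)(x_k-x_{k-1})+\tau_kb\nabla f(x_{k-1}).
$$
By \eqref{eq:v}, this means that
\begin{equation}\label{eq:v-y}
v_k=x_k-x^\star+\tau(y_k-x_k+bX).
\end{equation}
Replacing $y_k$ by $x_{k+1}$ on the right gives the definition of $v_{k+1}$.
Hence $v_{k+1}=v_k-s\tau Y$, and
\begin{equation}\label{eq:kinetic}
\frac1{2s}\norm{v_{k+1}}^2
=\frac1{2s}\norm{v_k}^2-\tau\inner{Y}{v_k}+\frac s2\tau^2\norm Y^2.
\end{equation}

Now choose $h:=\tau b/(\tau-1)$, so that \eqref{eq:v-y} becomes
$$
v_k=(\tau-1)(y_k-x_k+hX)+(y_k-x^\star).
$$
Apply \eqref{eq:shift} twice with $y=y_k$: at $x=x_k$ with shift $h$, and at
$x=x^\star$ with shift $0$. Adding these inequalities with the weights
$\tau-1$ and $1$, we obtain
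\begin{equation}\label{eq:potential}
\tau\bigl(f(x_{k+1})-f^\star\bigr)
\leq(\tau-1)\bigl(f(x_k)-f^\star\bigr)+\inner{Y}{v_k}
-\tau\Bigl(c_k+\frac s2\Bigr)\norm Y^2,
\end{equation}
because
$$
\tau d(s)+(\tau-1)d(h)
=\tau\Bigl(d(s)+d(b)-\frac{Lb^2}{2(\tau-1)}\Bigr)
=\tau\Bigl(c_k+\frac s2\Bigr).
$$
Multiply \eqref{eq:potential} by $\tau$ and add \eqref{eq:kinetic}. The inner
products cancel, leaving
$$
\E_{k+1}\leq\tau(\tau-1)\bigl(f(x_k)-f^\star\bigr)
+\frac1{2s}\norm{v_k}^2-\tau^2c_k\norm Y^2.
$$
Finally, $\alpha\geq3$ gives $\tau_k\geq\tau-\frac12>0$, so
$\tau(\tau-1)\leq\tau_k^2$ and \eqref{eq:increment} follows.
\end{proof}

It remains to check the sign of $c$ and to sum.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R:=\sqrt{1+sL(1-sL)}\geq1$. Condition \eqref{eq:condition} says that
$-1<Lb-1<R$. Therefore
\begin{equation}\label{eq:c}
2Lc=1+sL(1-sL)-(Lb-1)^2>0.
\end{equation}
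Fix an integer $k_0>(\alpha-1)(1+Lb^2/c)$. For $k\geq k_0$ we have
$\tau_{k+1}>1$ and $c_k\geq c/2$, so Proposition~\ref{prop:increment} gives
$$
\E_{k+1}+\frac{c\,k^2}{2(\alpha-1)^2}\norm{\nabla f(y_k)}^2\leq\E_k.
$$
Thus $(\E_k)_{k\geq k_0}$ is nonincreasing, and
$f(x_k)-f^\star\leq\E_{k_0}/\tau_k^2=O(k^{-2})$. As $\E_k\geq0$, summation
shows that $\sum_kk^2\norm{\nabla f(y_k)}^2$ is finite. The same holds for
$\sum_kk^2\norm{\nabla f(x_k)}^2$, since $k+1\leq2k$ and
$$
\norm{\nabla f(x_{k+1})}
\leq\norm{\nabla f(y_k)}+L\norm{x_{k+1}-y_k}
=(1+sL)\norm{\nabla f(y_k)}.
$$
For either choice of $(g_k)$, convergence of the series forces
$k\norm{g_k}\to0$. Also, $\sum_{i=1}^ki^2\geq k^3/3$ gives
$$
\frac{k^3}{3}\min_{1\leq i\leq k}\norm{g_i}^2
\leq\sum_{i=1}^{+\infty}i^2\norm{g_i}^2.
$$
This proves \eqref{eq:gradients}.
\end{proof}

%=====================================================
\section{Comparison of the two arguments}\label{sec:comparison}
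%=====================================================
The proof in \cite{Adly2026} rests on the interpolation inequality
\cite[Theorem~2.1.5]{Nesterov2004}, which in the notation of
Proposition~\ref{prop:shift} is
$$
f(y)\leq f(x)+\inner{Y}{y-x}-\frac1{2L}\norm{X-Y}^2.
$$
Its standard proof also compares the tangent plane at $y$ with the quadratic
upper bound at $x$, but does so at the point $x+(Y-X)/L$. That point gives the
sharpest inequality. Our point $x+hY$ gives a weaker one, in which $X$ occurs
only through the vector $y-x+hX$. This vector is absorbed into $v_k$, so $X$
never has to be estimated.

The loss can be written exactly. With $\tau,h,X,Y$ as in the proof of
Proposition~\ref{prop:increment}, the bound of
\cite[Proposition~4.1]{Adly2026} is $\E_{k+1}-\E_k\leq-\tau\widetilde B_k$,
where
\begin{align*}
\widetilde B_k
&=\tau b\inner XY+\Bigl(\frac{\tau s(1-sL)}2+\frac1{2L}\Bigr)\norm Y^2
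+\frac{\tau-1}{2L}\norm{X-Y}^2\\
&=\tau c_k\norm Y^2+\frac1{2L}\norm Y^2
+\frac{\tau-1}{2L}\norm{X+(Lh-1)Y}^2.
\end{align*}
Our argument produces the first term of the second line directly. The second
term is of lower order in $\tau$, and the third vanishes when $X=(1-Lh)Y$. This
explains why both proofs reach the same range of parameters. Adly's bound is
sharper at a fixed index and may certify monotonicity earlier, which does not
affect any assertion of Theorem~\ref{thm:main}.

%=====================================================
\section{Limiting cases and scope}\label{sec:scope}
%=====================================================
\paragraph{Larger steps and zero damping.}
The restrictions $s\leq1/L$ and \eqref{eq:condition} served only to ensure that
$c>0$. By the formula in \eqref{eq:c}, all conclusions of
Theorem~\ref{thm:main} therefore hold when $\alpha\geq3$, $s>0$, $\beta\geq0$
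and
$$
\Bigl(sL-\frac12\Bigr)^2+\bigl(\beta L\sqrt s-1\bigr)^2<\frac54.
$$
This is the limiting determinant condition of \cite{Adly2026}, considered there
for $sL\leq1$. It covers $\beta=0$ with $s<1/L$. When $\beta L\sqrt s=1$, it
allows every step size $s<(1+\sqrt5)/(2L)$.

\paragraph{The case $\alpha>3$.}
The last step in the proof of Proposition~\ref{prop:increment} discards
$f(x_k)-f^\star$ multiplied by
$$
\tau_k^2-\tau_{k+1}(\tau_{k+1}-1)=\frac{(\alpha-3)k+1}{(\alpha-1)^2}.
$$
Keeping this term in the summation gives
$\sum_kk\bigl(f(x_k)-f^\star\bigr)<+\infty$ for $\alpha>3$, as in
\cite[Remark~5.3]{Adly2026}.

\paragraph{The case $c\leq0$.}
If $c\leq0$ and $\beta>0$, every $c_k$ in \eqref{eq:increment} is negative, and
the argument proves neither convergence nor divergence. In particular, it does
not decide whether the larger damping range obtained for quadratic objectives
in \cite[Section~6.2]{Adly2026} is valid for all smooth convex functions.

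%=====================================================
\section{Conclusion}\label{sec:conclusion}
%=====================================================
Once the comparison point $x_k$ is shifted along $\nabla f(y_k)$, the classical
proof for accelerated gradient methods applies to IGAHD on the whole range
found by Adly. It also gives a reading of his condition as
$$
d(s)+d(\beta\sqrt s)>\frac s2.
$$
The gradient step and the Hessian correction each contribute the descent
coefficient of their own step size. Together they must exceed the coefficient
$s/2$ created by the update of $v_k$.

\end{document}
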